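# Regularized smoothing of monotone differential variational inequalities on short horizons: a simple convergence proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen and Wang approximate the differential variational inequality (DVI) of a dynamic game with shared constraints by regularized and smoothed boundary value problems. We give a short proof of their convergence theorem, based on the fixed point theorems of Brouwer and Schauder. We assume a short horizon, continuous data, a monotone variational inequality whose initial solution set is nonempty and bounded, and an invertibility property of the boundary condition that is automatic for games. Then the approximate problems have classical solutions, and along a subsequence the states converge uniformly and the controls weakly. The limit is a weak solution if the controls converge in $L^2$, and a classical solution if they converge uniformly. We also show that if the solution map is lower semi-continuous and the smoothing and regularization parameters satisfy $\mu=o(\lambda)$, then these controls do converge uniformly, to the least norm selection.

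**Keywords** Dynamic game · Monotone variational inequality · Regularization · Smoothing · Fixed point

**Mathematics Subject Classification** 90C33 · 49J40 · 91A23

## 1 Introduction

In a dynamic Nash game with shared constraints, each player solves an optimal control problem whose cost and admissible controls depend on the decisions of the others. Equilibria of such games can be sought through the differential variational inequality (DVI)

$$
\dot x(t)=F(t,x(t),u(t)),\qquad u(t)\in\mathcal S(t,x(t)),\qquad \Gamma(x(0),x(T))=0. \tag{1}
$$

Here $x(t)\in R^{2n}$, the set $U\subseteq R^m$ is nonempty, closed and convex, and

$$
\mathcal S(t,x)=\{u\in U\mid \langle\Psi(t,x,u),v-u\rangle\ge0\ \ \forall v\in U\}
$$

is the solution set of a variational inequality (VI). A *classical solution* has $x$ continuously differentiable and $u$ continuous, and satisfies (1) for every $t$. A *weak solution* has $x$ absolutely continuous and $u$ integrable, and satisfies (1) for almost every $t$.

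Pang and Stewart [12] developed the general theory of DVIs. Time-stepping methods based on least norm solutions and on regularization were analyzed in [8] and [3]. Chen and Wang [4] combined regularization with a convolution smoothing of the projection $\Pi_U$, a device familiar from static problems [6,13]. Let $e=(1,\dots,1)^T$, and let $\rho$ be a probability density with $\kappa=\int_R|s|\rho(s)\,ds<\infty$. For $\lambda,\mu\ge0$ put

$$
P_\mu(z)=\int_R\Pi_U(z-\mu se)\rho(s)\,ds,\qquad Q_{\lambda,\mu}(t,x,u)=P_\mu\big(u-\Psi(t,x,u)-\lambda u\big).
$$

Their method replaces (1) by

$$
\dot x(t)=F(t,x(t),u(t)),\qquad u(t)=Q_{\lambda,\mu}(t,x(t),u(t)),\qquad \Gamma(x(0),x(T))=0. \tag{2}
$$

The main theorem of [4] is its Theorem 5, which rests on the existence statement in its Theorem 4. It concerns a short horizon and a monotone VI with a nonempty bounded initial solution set. It asserts that classical solutions of (2) exist and have a subsequential limit, and that this limit solves (1) when the controls converge strongly. The proof uses a stability theorem for weakly univalent maps, two localization lemmas, a shooting operator with a degree argument, and epigraphical convergence in two function spaces. We know of no other proof.

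In this paper we prove the theorem with one lemma. The map $P_\mu$ is an average of projections, so it takes values in $U$ and is firmly nonexpansive. Brouwer's theorem then gives a continuous feedback control with values in a fixed compact set. Schauder's theorem solves the differential equation and the boundary condition together, and the limit is identified pointwise. This argument does not need the following hypotheses of [4]: the Lipschitz conditions, the relation $\mu=o(\lambda)$, and the requirement that $\mathcal S$ be lower semi-continuous or $F$ be constant on its values.

The ingredients are classical. The retraction in Lemma 1 is a Leray–Schauder type device, related to the exceptional families used for VIs [9], and the stability of bounded solution sets of monotone VIs is well known [5]. The extraction of a subsequence is the same as in [4]. Lemma 2 adapts Browder's argument for Tikhonov regularization [2]; see [1] for inexact regularization and [7] for continuous selections.

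Section 2 states the assumptions, and Sect. 3 contains the entire proof of the main theorem. Section 4 treats the least norm property. Section 5 shows by an example that this property can fail without lower semi-continuity, and that a constant in [4, Theorem 6] needs correction.

## 2 Problem formulation

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $\|\cdot\|_C$ for the supremum norm on $[0,T]$.

**Assumption 1** There are a point $\hat x$ and a neighborhood $\mathcal N$ of $(0,\hat x)$ in $[0,\infty)\times R^{2n}$ with the following properties.

- (A1) The set $S_0=\mathcal S(0,\hat x)$ is nonempty and bounded.
- (A2) For $(t,x)\in\mathcal N$, the map $\Psi(t,x,\cdot)$ is continuous and monotone on $U$.
- (A3) For some $\epsilon>0$, the maps $F$ and $\Psi$ are continuous on $\mathcal N\times K$, where $K=\{u\in U\mid \operatorname{dist}(u,S_0)\le\epsilon\}$.
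- (A4) The map $\Gamma$ is continuous near $(\hat x,\hat x)$, and there is a continuous map $\sigma$, defined near $0$, with $\sigma(0)=\hat x$ and $\Gamma(\sigma(b),\sigma(b))=b$.

In the game of [4], player $\nu$ minimizes $\psi_\nu(y(T))+\int_0^T\varphi_\nu(t,y,u)\,dt$ subject to $\dot y_\nu=\Theta_\nu(t,y_\nu,u_\nu)$, $y_\nu(0)=y^0_\nu$ and the joint constraint $u(t)\in U$. With the Hamiltonians $H_\nu=\varphi_\nu+\langle v_\nu,\Theta_\nu\rangle$ and $\gamma=(\nabla_{y_\nu}\psi_\nu)_\nu$, the data of (1) are

$$
x=(v,y),\qquad F=\big((-\nabla_{y_\nu}H_\nu)_\nu,(\Theta_\nu)_\nu\big),\qquad \Psi=(\nabla_{u_\nu}H_\nu)_\nu,
$$

$$
\Gamma(x(0),x(T))=\big(y(0)-y^0,\ v(T)-\gamma(y(T))\big),\qquad \hat x=(\gamma(y^0),y^0).
$$

*Remark 1* The hypotheses of [4, Theorems 4 and 5] imply Assumption 1. Continuity of $F$ and of $\Psi(t,x,\cdot)$ is understood throughout [4], and (A1) and (A2) are Assumption 2 there. The Lipschitz condition on $\Psi(\cdot,\cdot,u)$, uniform for $u$ near $S_0$, gives (A3). The Lipschitz condition on $\Gamma$ makes $\gamma$ continuous near $y^0$, so (A4) holds with

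$$
\sigma(b_1,b_2)=\big(b_2+\gamma(y^0+b_1),\ y^0+b_1\big).
$$

By the inverse function theorem, (A4) also holds for any $C^1$ map $\Gamma$ such that $x\mapsto\Gamma(x,x)$ has a nondegenerate zero at $\hat x$.

*Remark 2* The passage from (1) back to the game is Mangasarian's sufficiency argument [10], as in [4, Theorem 1]. Suppose that, in the variables of player $\nu$, the map $\Theta_\nu$ is affine and $\varphi_\nu,\psi_\nu$ are convex and differentiable. Let this player alone deviate admissibly from a weak solution, and let $\Delta$ denote the resulting increments. The VI gives $\langle\nabla_{u_\nu}H_\nu,\Delta u_\nu\rangle\ge0$, so convexity of $H_\nu$ yields $\Delta\varphi_\nu\ge-\frac d{dt}\langle v_\nu,\Delta y_\nu\rangle$. Hence $\int_0^T\Delta\varphi_\nu\,dt\ge-\langle v_\nu(T),\Delta y_\nu(T)\rangle\ge-\Delta\psi_\nu$, and the deviation does not lower the cost.

We use two elementary facts. First, $q=\Pi_U(z)$ if and only if $q\in U$ and

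$$
\langle z-q,\,q-v\rangle\ge0\qquad\forall v\in U. \tag{3}
$$

Thus $u\in\mathcal S(t,x)$ if and only if $u=Q_{0,0}(t,x,u)$. It also follows that $\Pi_U$ is firmly nonexpansive, that is, $|\Pi_Uz-\Pi_Uz'|^2\le\langle\Pi_Uz-\Pi_Uz',z-z'\rangle$.

Second, (A2) gives Minty's formula [11]: for $(t,x)\in\mathcal N$,

$$
\mathcal S(t,x)=\{u\in U\mid\langle\Psi(t,x,v),v-u\rangle\ge0\ \ \forall v\in U\}. \tag{4}
$$

Monotonicity gives one inclusion. For the other, replace $v$ by $u+\theta(v-u)$, divide by $\theta$, and let $\theta\downarrow0$. In particular $\mathcal S(t,x)$ is closed and convex, so $S_0$ and $K$ are compact and convex.

We also use the theorem of Brouwer and Schauder: a continuous self-map of a nonempty compact convex subset of a normed space has a fixed point.

## 3 Regularization and smoothing approximation

### 3.1 The static VI

Averaging against $\rho$ preserves membership in closed half-spaces, so $P_\mu$ takes values in $U$. Averaging the nonexpansiveness and the firm nonexpansiveness of $\Pi_U$, with Jensen's inequality for the latter, gives

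$$
|P_\mu(z)-P_{\mu'}(z')|\le|z-z'|+\kappa\sqrt m\,|\mu-\mu'|, \tag{5}
$$

$$
|P_\mu(z)-P_\mu(z')|^2\le\langle P_\mu(z)-P_\mu(z'),z-z'\rangle. \tag{6}
$$

By (5) and (A3), $Q$ is jointly continuous in $(t,x,u)\in\mathcal N\times K$ and $\lambda,\mu\ge0$.

**Lemma 1** *Suppose that (A1)–(A3) hold. Let $r>0$ be sufficiently small and put $D=[0,r]\times B(\hat x,r)$. For all $(t,x)\in D$ and $\lambda,\mu\in[0,r]$, the equation*

$$
u=Q_{\lambda,\mu}(t,x,u) \tag{7}
$$

*has a solution in $K$. If $\lambda>0$, then (7) has exactly one solution $u_{\lambda,\mu}(t,x)$, and this solution is continuous on $D$.*

*Proof* Let $\pi$ be the projection onto $S_0$ and let $d(q)=|q-\pi(q)|$. The continuous map

$$
\mathcal R(q)=\pi(q)+\frac{\epsilon}{\max\{\epsilon,d(q)\}}\,(q-\pi(q))
$$

sends $U$ into $K$ and fixes each point of $K$. By Brouwer's theorem there is $u\in K$ with $u=\mathcal R(q)$, where $q=Q_{\lambda,\mu}(t,x,u)$. If $d(q)\le\epsilon$, then $u=q$ solves (7).

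Suppose that $d(q)>\epsilon$ occurs along a sequence of parameters $(t,x,\lambda,\mu)\to(0,\hat x,0,0)$. Since $K$ is compact, we obtain in the limit a point $u\in K$ with

$$
u=\mathcal R(q),\qquad q=\Pi_U(u-\Psi(0,\hat x,u)),\qquad d(q)\ge\epsilon.
$$

Put $\bar u=\pi(q)\in S_0$ and $\alpha=d(q)/\epsilon-1\ge0$. Then $|u-\bar u|=\epsilon$ and $q-u=\alpha(u-\bar u)$. Apply (3) with $v=\bar u$, divide by $1+\alpha$, and then use (4):

$$
\alpha\epsilon^2\le-\langle\Psi(0,\hat x,u),u-\bar u\rangle\le0.
$$

Hence $\alpha=0$ and $q=u$. This means that $q\in S_0$, contradicting $d(q)\ge\epsilon$. Existence for small $r$ follows.

Now let $\lambda>0$, and let $u,u'$ solve (7). Both lie in $U$. Put $w=\Psi(t,x,u)+\lambda u$ and $w'=\Psi(t,x,u')+\lambda u'$. By (6) with $z=u-w$ and $z'=u'-w'$, and by monotonicity,

$$
0\ge\langle u-u',w-w'\rangle\ge\lambda|u-u'|^2.
$$

So $u=u'$. Finally, if $(t_k,x_k)\to(t,x)$ in $D$, then every cluster point of $u_{\lambda,\mu}(t_k,x_k)\in K$ solves (7) at $(t,x)$. Uniqueness and compactness give continuity. □

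### 3.2 The smoothed DVI

Fix $r$ as in Lemma 1, so small that $D\subseteq\mathcal N$ and $\Gamma$ is continuous on $B(\hat x,r)^2$. Put $\delta=r/2$, and let $\zeta>0$ bound $|F|$ on $D\times K$. The following theorem contains [4, Theorems 4 and 5].

**Theorem 1** *Suppose that Assumption 1 holds. There is $T_0>0$ such that the following statements hold for every $T\in(0,T_0]$.*

*(i) For all $\lambda\in(0,r]$ and $\mu\in[0,r]$, system (2) has a classical solution with $|x(0)-\hat x|<\delta$, and with $|x(t)-\hat x|<\delta+\zeta T$ and $u(t)\in K$ on $[0,T]$.*

*(ii) Let $(x_k,u_k)$ be any such solutions for parameters $(\lambda_k,\mu_k)\to(0,0)$. Along a subsequence, $x_k\to x$ uniformly and $u_k\to u$ weakly in $L^2$.*

*(iii) If along this subsequence $u_k\to u$ in $L^2$, then $(x,u)$ is a weak solution of (1). If $u_k\to u$ uniformly, then $(x,u)$ is a classical solution of (1).*

*Proof* (i) Since $\Gamma$ is uniformly continuous on $B(\hat x,r)^2$ and $\sigma(0)=\hat x$, we can choose $T_0\le\min\{r,\delta/\zeta\}$ such that

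$$
\beta(\xi,\xi')=\sigma\big(\Gamma(\xi,\xi)-\Gamma(\xi,\xi')\big)
$$

is defined and satisfies $|\beta(\xi,\xi')-\hat x|<\delta$ whenever $|\xi-\hat x|\le\delta$ and $|\xi'-\xi|\le\zeta T_0$.

Let $\mathcal C$ be the set of $\zeta$-Lipschitz functions $x:[0,T]\to R^{2n}$ with $|x(0)-\hat x|\le\delta$. Their graphs lie in $D$. The set $\mathcal C$ is convex, and it is compact in $\|\cdot\|_C$ by the Arzelà–Ascoli theorem. Define

$$
(\mathcal Ax)(t)=\beta(x(0),x(T))+\int_0^tF\big(\tau,x(\tau),u_{\lambda,\mu}(\tau,x(\tau))\big)\,d\tau.
$$

The choices of $\zeta$ and $T_0$ give $\mathcal A\mathcal C\subseteq\mathcal C$. By Lemma 1, the map $(t,x)\mapsto F(t,x,u_{\lambda,\mu}(t,x))$ is uniformly continuous on $D$, so $\mathcal A$ is continuous. Schauder's theorem gives a fixed point $x$.

Put $u(t)=u_{\lambda,\mu}(t,x(t))$. Then $u$ is continuous, $x$ is continuously differentiable, and the first two equations of (2) hold. Moreover $x(0)=\beta(x(0),x(T))$. This gives the stated bounds and, by (A4),

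$$
\Gamma(x(0),x(0))=\Gamma(x(0),x(0))-\Gamma(x(0),x(T)).
$$

Thus the boundary condition holds as well.

(ii) The $x_k$ lie in the compact set $\mathcal C$, and the $u_k$ are bounded in the Hilbert space $L^2$.

(iii) Continuity gives $\Gamma(x(0),x(T))=0$. Along a further subsequence, $u_k(t)\to u(t)$ for almost every $t$. We let $k\to\infty$ in

$$
u_k(t)=Q_{\lambda_k,\mu_k}(t,x_k(t),u_k(t)),\qquad x_k(t)=x_k(0)+\int_0^tF(\tau,x_k(\tau),u_k(\tau))\,d\tau. \tag{8}
$$

Continuity of $Q$ gives $u(t)\in\mathcal S(t,x(t))$ almost everywhere. Dominated convergence gives $x(t)=x(0)+\int_0^tF(\tau,x(\tau),u(\tau))\,d\tau$. Hence $(x,u)$ is a weak solution. If $u_k\to u$ uniformly, then $u$ is continuous, the inclusion holds for every $t$, and $x$ is continuously differentiable. □

## 4 Identification of the limit

The main theorem is now proved. This section shows what the additional hypotheses of [4] yield. For $(t,x)\in D$ the set $\mathcal S(t,x)$ is closed and convex by (4), and nonempty by Lemma 1. It therefore has a unique element $u^\circ(t,x)$ of least norm. Let $M$ bound $|\Psi(t,x,u)|+r|u|$ on $D\times K$.

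**Lemma 2** *Suppose that (A1)–(A3) hold. Let $(t,x),(t,x')\in D$, $\lambda\in(0,r]$ and $\mu\in[0,r]$. For $u=u_{\lambda,\mu}(t,x)$ and any $\tilde u\in\mathcal S(t,x')$,*

$$
\langle u,u-\tilde u\rangle\le\kappa\sqrt m\,\frac\mu\lambda\big(M+|u-\tilde u|\big)+\frac{|\Psi(t,x,u)-\Psi(t,x',u)|}{\lambda}\,|u-\tilde u|. \tag{9}
$$

*Proof* Put $w=\Psi(t,x,u)+\lambda u$ and $q=\Pi_U(u-w)$. By (5), $|u-q|\le\kappa\sqrt m\,\mu$. Rearranging (3) with $v=\tilde u$ gives

$$
\langle w,u-\tilde u\rangle\le\langle u-q,\,w+u-\tilde u\rangle-|u-q|^2\le\kappa\sqrt m\,\mu\,(M+|u-\tilde u|).
$$

By (4), $\langle\Psi(t,x',u),u-\tilde u\rangle\ge0$. Subtract this from the left side, apply the Cauchy–Schwarz inequality, and divide by $\lambda$. □

If one of the local conditions below holds near $(0,\hat x)$, we take $r$ so small that it holds on $D$.

**Theorem 2** *Suppose that Assumption 1 holds. Let $T\le T_0$, and let $(x_k,u_k)$ be a subsequence with limit $(x,u)$ as in Theorem 1(ii).*

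*(a) If $\mathcal S$ is lower semi-continuous on $D$ and $\mu_k=o(\lambda_k)$, then $u_k(t)\to u^\circ(t,x(t))$ uniformly. Hence $(x,u)$ is a classical solution of (1) with the least norm control.*

*(b) If $F(t,\xi,\cdot)$ is constant on $\mathcal S(t,\xi)$ for each $(t,\xi)\in D$, then $(x,u)$ is a weak solution of (1).*

*(c) Let $\Psi$ be $L$-Lipschitz in its second argument on $D\times K$. Suppose that $\mu_k=o(\lambda_k)$, that $u_k\to u$ in $L^2$, and that $\limsup_k\|x_k-x\|_C/\lambda_k\le\varsigma<\infty$. Then every weak solution $(x,\tilde u)$ of (1) satisfies*

$$
\int_0^T\langle u,u-\tilde u\rangle\,dt\le L\varsigma\|u-\tilde u\|_{L^1}\le L\varsigma\sqrt T\,\|u-\tilde u\|_{L^2}. \tag{10}
$$

*Proof* We note first that if $t_k\to t$, then every cluster point of $u_k(t_k)\in K$ lies in $\mathcal S(t,x(t))$. This follows from (8) and the continuity of $Q$.

(a) Let $t_k\to t$, let $u^*$ be such a cluster point, and write $u^\circ=u^\circ(t,x(t))$. Lower semi-continuity provides $\tilde u_k\in\mathcal S(t_k,x_k(t_k))$ with $\tilde u_k\to u^\circ$. Apply (9) with both states equal to $x_k(t_k)$. In the limit, $\langle u^*,u^*-u^\circ\rangle\le0$. Hence $|u^*|\le|u^\circ|$, and so $u^*=u^\circ$. We conclude that $u_k(t_k)\to u^\circ(t,x(t))$, and the same argument applies along any subsequence.

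If $(u_k)$ were not uniformly Cauchy, there would be $k_j,l_j\to\infty$ and $t_j\to t$ with $|u_{k_j}(t_j)-u_{l_j}(t_j)|$ bounded away from zero. This is impossible, because both terms tend to $u^\circ(t,x(t))$. The convergence is therefore uniform, and Theorem 1(iii) applies.

(b) By the initial observation, for each $t$ we have $\operatorname{dist}(u_k(t),\mathcal S(t,x(t)))\to0$, and $F(t,x_k(t),u_k(t))$ tends to the constant value $f(t)$ of $F(t,x(t),\cdot)$ on $\mathcal S(t,x(t))$. By Mazur's lemma, suitable convex combinations of the tails $\{u_j\mid j\ge k\}$ converge to $u$ in $L^2$, and along a subsequence almost everywhere. The distance to a convex set is a convex function, so $u(t)\in\mathcal S(t,x(t))$ almost everywhere. Thus $f(t)=F(t,x(t),u(t))$ almost everywhere. Dominated convergence in (8) and continuity of $\Gamma$ finish the proof.

(c) Pass to a subsequence converging almost everywhere, and apply (9) with the states $x_k(t)$ and $x(t)$. In the limit,

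$$
\langle u(t),u(t)-\tilde u(t)\rangle\le L\varsigma\,|u(t)-\tilde u(t)|
$$

for almost every $t$. Integrate and use the Cauchy–Schwarz inequality. □

*Remark 3* Fix any $(t,x)$ for which $\Psi(t,x,\cdot)$ is continuous and monotone and $\mathcal S(t,x)$ is nonempty and bounded. Apply Lemmas 1 and 2 to this frozen map, whose solution set is constant. The first paragraph of the proof of (a) shows that $u_{\lambda,\mu}(t,x)\to u^\circ(t,x)$ as $\lambda\downarrow0$ with $\mu=o(\lambda)$. This is [4, Theorem 3]. Its additional hypothesis $u_{\lambda,\mu}(t,x)\in U$ holds automatically.

Part (c) is [4, Theorem 6], except that the factor $T$ printed there is replaced by $\sqrt T$. The next section shows that a correction is necessary.

## 5 Illustration

Consider two players with scalar states, zero initial states, no terminal costs, and

$$
\dot y_1=u_1,\quad \varphi_1=\tfrac12(u_1-1)^2,\qquad \dot y_2=0,\quad \varphi_2=(y_1-t)u_2,\qquad U=R\times[-1,1].
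$$

In the variables $x=(v_1,v_2,y_1,y_2)$ we have

$$
\hat x=0,\qquad F=(0,0,u_1,0),\qquad \Psi=(u_1-1+v_1,\ y_1-t),\qquad S_0=\{1\}\times[-1,1].
$$

Assumption 1 holds, $\Psi$ is Lipschitz, and $F$ is constant on each $\mathcal S(t,x)$. So the hypotheses of [4, Theorem 5] are satisfied.

Let $\rho$ be even and supported in $[-1,1]$, and let $T,\mu\le1/2$. The solution of (2) is

$$
x_\lambda(t)=\frac{(0,0,t,0)}{1+\lambda},\qquad u_\lambda(t)=\frac{(1,t)}{1+\lambda}.
$$

Indeed, $\Psi+\lambda u_\lambda=0$ along this pair, and $P_\mu(u_\lambda)=u_\lambda$ because $u_\lambda-\mu se\in U$ for $|s|\le1$. As $\lambda\downarrow0$, the pair converges uniformly to $x=(0,0,t,0)$ and $u=(1,t)$.

However, $\mathcal S(t,x(t))=\{1\}\times[-1,1]$ has least norm element $\tilde u=(1,0)$, and $(x,\tilde u)$ also solves (1). Thus the limit need not be the least norm solution, even when $\mu=o(\lambda)$. In particular, lower semi-continuity in Theorem 2(a) cannot be replaced by the hypothesis of Theorem 2(b).

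In this example we may take $\varsigma=T$, and

$$
\int_0^T\langle u,u-\tilde u\rangle\,dt=\frac{T^3}{3},\qquad L\varsigma T\,\|u-\tilde u\|_{L^2}=\frac{L\,T^{7/2}}{\sqrt3}.
$$

For any fixed Lipschitz constant $L$, the first quantity exceeds the second when $T$ is small. Hence (10) does not hold with $T$ in place of $\sqrt T$.
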